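# Optimal Convergence Rates of Modulus-Based Matrix Splitting Iteration Methods for Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much additional steps and better splittings can gain, in the worst case, for the horizontal linear complementarity problem. To each matrix pair we attach an angle $\varphi$, computable by semidefinite programming. If $\varphi<\pi/2$, the contraction factors of the unsplit one-step modulus method, over diagonal parameter matrices and diagonally weighted 2-norms, have infimum $\tan(\varphi/2)$. We prove that on the orthogonal lifts of the pair this rate cannot be beaten by any multi-step splitting method whose matrices are independent of the right-hand side, nor by any Newton-type method that treats all components by a common rule. If $\varphi\ge\pi/2$, some lift is not uniquely solvable. We also find the exact worst-case rates of splitting methods for positive definite pairs and for two classes of $H_+$-pairs. In particular, symmetric diagonally dominant pairs with condition numbers at most $\kappa$ can require order $\kappa$ steps, whereas order $\sqrt\kappa$ suffices for the standard problem. In the lower bounds the dimension grows with the number of steps.

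*Keywords.* Horizontal linear complementarity problem; modulus-based matrix splitting; optimal convergence rate; lower bounds.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for vectors with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0 .$$

For $B=I$ this is the standard linear complementarity problem [1].

For the standard problem with a symmetric positive definite matrix of condition number $\kappa$, the modulus method with a scalar parameter contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [2]. Bai [3] combined it with matrix splittings, and Zhang [4] used two splittings in turn; see [5] for a survey. Mezzadri and Galligani [6, 7] developed splitting methods for the HLCP, and Zheng and Vong [8] enlarged the convergence domain. Jia, Wang and Wang [9] proposed the two-step method for the HLCP in order to improve the rate. They gave sufficient conditions for convergence for positive definite matrices and for $H_+$-matrices, and observed the improvement experimentally.

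These results leave open what the best possible rate is, and whether more steps bring a method closer to it. We answer both questions in the worst-case sense. We allow any number of steps, arbitrary dense splittings, unlimited memory and unlimited parallel multisplitting.

The main result, Theorem 4.2, is a duality theorem valid for every pair $(A,B)$. It concerns the *lifts* of the pair, obtained by taking several copies and rotating the copies of each variable. Lifts keep the eigenvalues, singular values, diagonal entries, symmetry and definiteness of both matrices. When all lifts are uniquely solvable, the optimal rate on them is that of the plain one-step method with the best parameter matrix. Thus no hypothesis inherited by lifts can guarantee a better dimension-free rate for a multi-step method.

The table lists the optimal factors per step. Here $a=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1}$ and $b=\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}$. The matrices $P,Q$ are the column Jacobi matrices of $A,B$, and $0<\theta<1$.

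| Class of pairs | Optimal factor | Method |
|---|---|---|
| lifts of a pair with $\varphi<\pi/2$ | $\tan(\varphi/2)$ | unsplit |
| symmetric positive definite, $a+b+ab<1$ | $(a+b)/(1-ab)$ | unsplit |
| $\rho(\lvert P\rvert+\lvert Q\rvert)\le\theta$ | $\theta/(1+\sqrt{1-\theta^2})$ | unsplit |
| $\lVert P\rVert_1,\lVert Q\rVert_1\le\theta$ | $\theta$ | Jacobi |

In each row the method contracts in a suitable norm by the stated factor, with an arbitrarily small loss in rows one and three. For every $k$, some pair of order $O(k)$ in the class prevents every splitting method from improving on the $k$-th power of the factor by more than a multiple of $k$. We count steps, not arithmetic operations.

Several ideas come from elsewhere. Diagonal parameters were selected by semidefinite programming for convex problems in [10]. The use of lifts parallels the theory of the structured singular value [11, 12], and $\varphi$ is a componentwise relative of Gustafson's operator angle [13]. Our lower bounds for splittings use the polynomial method for Boolean functions [14, 15] and a parity chain in the spirit of [16]. The bound for Newton-type methods uses a chain of subspaces, as in [17, 18]. Oracle bounds of that kind do not cover splittings built with full knowledge of $A$ and $B$. Recent upper bounds for interior point methods [19] depend on the dimension, so they do not conflict with ours.

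Section 2 collects notation and lemmas. Section 3 defines the methods. Section 4 contains the main theorems, and Section 5 treats a test problem from [9]. Section 6 states the limits of the results.

## 2. Preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $\rho(\cdot)$ for the spectral radius and $D_A$ for the diagonal part of $A$. For a positive diagonal $D$, put $\|x\|_D=(x^TDx)^{1/2}$. For a pair of vectors $p=(z,w)$, put $Rp=Az-Bw$. The pair is *complementary* if $z,w\ge0$ and $z^Tw=0$.

**Lemma 2.1.** [20] *HLCP$(A,B,q)$ has a unique solution for every $q$ if and only if $Az=Bw$ and $z_jw_j\le0$ for all $j$ imply $z=w=0$.*

This is the *column W-property*. For a positive diagonal $\Omega$, the formulas

$$z=|x|+x,\qquad w=\Omega(|x|-x) \tag{1}$$

give a bijection between vectors $x$ and complementary pairs, and $Rp=(A+B\Omega)x-(B\Omega-A)|x|$; see [7]. We put

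$$Z_\Omega=(A+B\Omega)^{-1}(B\Omega-A).$$

Then $x=Z_\Omega y$ if and only if $A(y+x)=B\Omega(y-x)$.

**Definition 2.2.** Let $U_1,\dots,U_n$ be orthogonal matrices of a common order $N$. The block matrices $\hat A=(a_{ij}U_i^TU_j)$ and $\hat B=(b_{ij}U_i^TU_j)$ form a *lift* of $(A,B)$.

With $U=\operatorname{diag}(U_1,\dots,U_n)$ we have $\hat A=U^T(A\otimes I)U$, and likewise for $\hat B$. The matrix $U$ commutes with $D\otimes I$ for every diagonal $D$.

**Definition 2.3.** A *configuration* is a family of vectors $z_j,w_j\in\mathbb R^d$, $1\le j\le n$, not all zero, with $\sum_j(a_{ij}z_j-b_{ij}w_j)=0$ for all $i$. The dimension $d$ is arbitrary. It is *$\psi$-admissible* if

$$z_j^Tw_j\le\cos\psi\,\|z_j\|\|w_j\|\qquad\text{for all }j.$$

The *angle* $\varphi(A,B)$ is the largest $\psi\in[0,\pi]$ for which a $\psi$-admissible configuration exists.

A configuration consists of $d$ vectors $p_1,\dots,p_d$ in the kernel of $R$. Admissibility depends only on $\sum_ap_ap_a^T$. These matrices, normalized to trace one, form a compact convex set, so the maximum exists. If $\varphi<\pi$, the pair has the column W-property.

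Every function $f$ on $\{\pm1\}^L$ has an expansion $f=\sum_I\hat f(I)\chi_I$, where $\chi_I(\sigma)=\prod_{t\in I}\sigma_t$. The $\chi_I$ are orthonormal for the uniform average $\mathbb E$.

The last lemma is needed only in Section 5.

**Lemma 2.4.** *(i) (Markov; see [21].) A real polynomial $F$ of degree at most $k$ satisfies $\max_{[0,1]}|F'|\le2k^2\max_{[0,1]}|F|$.*

*(ii) [22] The number of distinct sites visited in $t$ steps by simple random walk on $\mathbb Z^2$, divided by $t/\log t$, tends to $\pi$ in probability.*

## 3. The multi-step modulus-based matrix splitting

We first recall the method without splitting.

**Method 3.1.** [7] (The unsplit modulus method.) For $k=0,1,\dots$, solve

$$(A+B\Omega)x^{(k+1)}=(B\Omega-A)|x^{(k)}|+q .$$

**Method 3.2.** (The general splitting method.) Start from a complementary pair $p^{(0)}$. In step $k=1,2,\dots$, compute finitely many vectors of the form

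$$x=\sum_iF_ip_i+Gq ,$$

where the $p_i$ run over $p^{(0)}$ and the pairs produced in earlier steps. Convert each $x$ into a pair by (1), with its own $\Omega$. One of the new pairs is the iterate $p^{(k)}$.

The matrices $F_i,G,\Omega$ may depend in any way on $A$, $B$ and $k$, but not on $q$ or $p^{(0)}$. The only requirement is consistency: if $p^{(0)}$ solves the problem, every computed pair equals $p^{(0)}$.

Both $x$ and $|x|$ are linear functions of the pair (1). So Method 3.2 contains every iteration

$$(M_A+M_B\Omega)x^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+q$$

with $A=M_A-N_A$ and $B=M_B-N_B$. It also contains the relaxed, preconditioned, nonstationary and synchronous multisplitting forms. One iteration of the two-step method [9] counts as two steps.

The next class allows the parameters to be adapted to the iterates.

**Method 3.3.** (The componentwise Newton-type method.) Keep a list of vectors, initially $e$, $q$ and the diagonals of $A$ and $B$. On a lift, any vectors that are constant on each block may be added. Call a vector *available* if it has equal entries at any two indices at which all listed vectors agree.

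One step appends finitely many vectors of two kinds:

- products of $A$, $B$, $A^T$ or $B^T$ with available vectors;
- solutions $z,w$ of nonsingular systems $Az-Bw=f$, $\Gamma z+\Omega w=g$, where $f$, $g$ and the diagonals of the diagonal matrices $\Gamma,\Omega$ are available.

The output is a pair of available vectors.

Thus any rule may be applied to the components, provided that it is the same for all of them. The rule may depend on the whole problem. This covers the usual semismooth Newton, smoothing Newton and primal-dual interior point iterations started from multiples of $e$, with any line search.

Suppose that $(A,B)$ has the column W-property, and let $p^*$ denote the solution. The *error factor* of an instance of Method 3.2 is

$$E_k=\sup_{q,\;p^{(0)}\ne p^*}\frac{\|p^{(k)}-p^*\|}{\|p^{(0)}-p^*\|}.$$

A pair $(z,w)$ *fits* $s\in\{\pm1\}^n$ if $z_j=0$ whenever $s_j=-1$, and $w_j=0$ whenever $s_j=1$. By the column W-property, for each $f$ and $s$ there is exactly one pair $p(s)$ that fits $s$ and satisfies $Rp(s)=f$.

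**Lemma 3.4.** *Let $(A,B)$ have the column W-property, and fix $f\neq0$. For every instance of Method 3.2 there is a vector polynomial $\pi$ of degree at most $k$ with*

$$\|p(s)-\pi(s)\|\le E_k\|p(s)\|\qquad\text{for all }s\in\{\pm1\}^n. \tag{2}$$

*If each $s_j$ is set equal to a constant or to one of $\pm\sigma_1,\dots,\pm\sigma_L$, then*

$$E_k^2\,\max_\sigma\|p\|^2\ \ge\ \sum_{|I|>k}\|\hat p(I)\|^2 . \tag{3}$$

*Proof.* Take $p^{(0)}=\frac12(e+s,\,e-s)$ and $q=Rp^{(0)}+\varepsilon f$. For small $\varepsilon>0$ the solution is $p^{(0)}+\varepsilon p(s)$.

For $\varepsilon=0$, consistency shows that every computed $x$ has nonzero entries with signs $s$. Only finitely many vectors are computed in $k$ steps. So for small $\varepsilon$ all of them satisfy $|x|=Sx$, where $S=\operatorname{diag}(s)$.

Suppose that the pairs from the first $l-1$ steps differ from $p^{(0)}$ by $\varepsilon$ times polynomials in $s$ of degree at most $l-1$. Then a vector $x$ of step $l$ differs from its value at $\varepsilon=0$ by $\varepsilon\xi(s)$, with $\deg\xi\le l-1$. Its pair is

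$$p^{(0)}+\varepsilon\big((S+I)\xi,\ \Omega(S-I)\xi\big),$$

and the bracket has degree at most $l$. By induction $p^{(k)}=p^{(0)}+\varepsilon\pi(s)$, which gives (2). The substitution does not raise the degree, so (3) follows from Parseval's identity. □

## 4. Convergence theorems

### 4.1. A and B are arbitrary matrices

We first show that the angle is attained by a configuration without slack.

**Lemma 4.1.** *Let $0<\varphi=\varphi(A,B)<\pi$ and $r=\tan(\varphi/2)$. There are a configuration and a nonempty index set $T$ with the following properties. For $j\notin T$, either $z_j=0$ or $w_j=0$. For $j\in T$,*

$$z_j=\alpha_j(u_j+rv_j),\qquad w_j=\beta_j(u_j-rv_j), \tag{4}$$

*where $\alpha_j,\beta_j>0$ and $u_j,v_j$ are orthonormal.*

*Proof.* In a $\varphi$-admissible configuration, call $j$ *tight* if $z_j,w_j$ are nonzero and make the angle $\varphi$. This is equivalent to (4). Choose such a configuration with the smallest set $T$ of tight indices. Then $T\neq\emptyset$, since otherwise the configuration would be admissible for a larger angle.

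Define $(z',w')$ by $\sum_j(a_{ij}z_j'-b_{ij}w_j')=0$ for all $i$, together with one condition for each $j$:

- $z_j'/\alpha_j+w_j'/\beta_j=2u_j$ if $j\in T$;
- $w_j'=0$ if $w_j=0$;
- $z'_j=0$ in all other cases.

This square linear system is nonsingular by the column W-property.

Consider the configuration in $\mathbb R^{2d}$ with vectors $\big(z_j,\varepsilon(z_j'-z_j)\big)$ and $\big(w_j,\varepsilon(w_j'-w_j)\big)$. For small $\varepsilon>0$, an angle larger than $\varphi$ stays larger, and an index with a zero vector keeps a zero vector. For $j\in T$ put $y_j=(z_j'-z_j)/\alpha_j=-(w_j'-w_j)/\beta_j$. The cosine of the new angle at $j$ is

$$\frac{1-r^2-\varepsilon^2\|y_j\|^2}{1+r^2+\varepsilon^2\|y_j\|^2}.$$

So the new configuration is $\varphi$-admissible, and $j$ ceases to be tight if $y_j\ne0$. Minimality gives $y_j=0$ on $T$. Hence $(z',w')$ has the required properties. □

**Theorem 4.2.** *Let $\varphi=\varphi(A,B)$.*

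*(i) All lifts of $(A,B)$ have the column W-property if and only if $\varphi<\pi/2$.*

*Assume now that $\varphi<\pi/2$, and put $r=\tan(\varphi/2)$. There are constants $c,K>0$, depending only on $(A,B)$, such that the following hold.*

*(ii) For every $r'\in(r,1)$ there are positive diagonal matrices $\Omega,D$ with $\|Z_\Omega\|_D\le r'$. On every lift and for every $q$, Method 3.1 with parameter $\Omega\otimes I$ is a contraction with factor $r'$ in the norm $\|\cdot\|_{D\otimes I}$.*

*(iii) For every $k\ge1$ there is a lift of order at most $Kk$ on which every instance of Method 3.2 has $E_k\ge cr^k$.*

*(iv) For every $k\ge1$ there are a lift and a vector $q\neq0$ for which the output $p$ of any $k$ steps of Method 3.3 satisfies $\|p-p^*\|\ge cr^k\|p^*\|$.*

*Proof of (ii).* Write $r'=\tan(\psi/2)$ and $\tau=\cos\psi\in(0,1)$. Consider the set of vectors

$$\big(\|z_j\|^2,\ z_j^Tw_j,\ \|w_j\|^2\big)_{j=1}^n$$

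arising from normalized configurations. It is compact and convex. Since $\psi>\varphi$, it does not meet the closed convex cone

$$\{(f_j,g_j,h_j)_j:\ f_j,h_j\ge0,\ \ g_j\le\tau\sqrt{f_jh_j}\}.$$

So some functional $\sum_j(2\gamma_jg_j-\xi_jf_j-\eta_jh_j)$ is positive on the set and nonpositive on the cone. Nonpositivity on the cone means

$$\xi_j,\eta_j,\gamma_j\ge0,\qquad \tau^2\gamma_j^2\le\xi_j\eta_j. \tag{5}$$

Adding a small constant to all coefficients preserves both properties and makes the coefficients positive. Next decrease $\xi_j$ until equality holds in (5). Then $\xi_j=\tau\gamma_j\omega_j$ and $\eta_j=\tau\gamma_j/\omega_j$ for some $\omega_j>0$. Thus

$$\sum_j\gamma_j\big(2z_jw_j-\tau\omega_jz_j^2-\tau w_j^2/\omega_j\big)\ge0\qquad\text{whenever }Az=Bw .$$

Put $\Omega=\operatorname{diag}(\omega_j)$ and $D=\operatorname{diag}(\gamma_j\omega_j)$. For $x=Z_\Omega y$, substitute $z=y+x$ and $w=\Omega(y-x)$. This gives

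$$\|x\|_D^2\le\frac{1-\tau}{1+\tau}\|y\|_D^2=r'^2\|y\|_D^2 .$$

On a lift, $Z_\Omega$ becomes $U^T(Z_\Omega\otimes I)U$, which has the same weighted norm. The map $x\mapsto|x|$ is nonexpansive in that norm, so (ii) follows.

*Proof of (i).* If $\varphi<\pi/2$, part (ii) gives unique solvability on every lift. Otherwise take a configuration with $z_j^Tw_j\le0$ for all $j$. Choose an orthogonal $U_j$ whose first column is $z_j/\|z_j\|$, or any $U_j$ if $z_j=0$. The vectors $U_j^Tz_j$ and $U_j^Tw_j$ violate the condition of Lemma 2.1 for this lift.

*Proof of (iii).* We may assume that $r>0$. Below, $C$ and the constants in $O(\cdot)$ depend only on $(A,B)$. Fix one choice of $\Omega,D$ from (ii). The contraction property gives, on every lift,

$$\|p-p'\|\le C\|Rp-Rp'\|\qquad\text{for complementary }p,p'. \tag{6}$$

Applying (6) to $\frac12(e+s,e-s)$ and a small perturbation of it, we obtain

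$$\|p\|\le C\|Rp\|\qquad\text{if }p\text{ fits some sign vector.} \tag{7}$$

Take the configuration of Lemma 4.1 and an integer $L\ge k+2$. Regard $\mathbb R^{d(L+1)}$ as the sum of copies $0,\dots,L$ of $\mathbb R^d$, and write $y^t$ for the vector $y$ placed in copy $t$. The columns of $U_j$ are chosen as follows.

- For $j\in T$, take $(u_j^t\pm v_j^{t-1})/\sqrt2$ for $1\le t\le L$, the vectors $u_j^0$ and $v_j^L$, and in each copy an orthonormal basis of $\{u_j,v_j\}^\perp$.
- For $j\notin T$, take in each copy an orthonormal basis containing the direction of $z_j+w_j$, if that vector is nonzero.

We identify a vector in block $j$ with its coordinates in this basis.

For $\sigma\in\{\pm1\}^L$ put $c_t=r^t\sigma_1\cdots\sigma_t$, with $c_0=1$. The pair with blocks $\sum_tc_tz_j^t$ and $\sum_tc_tw_j^t$ lies in the kernel of the lifted operator $R$. Since $rc_{t-1}=\sigma_tc_t$, formula (4) gives, for $j\in T$,

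$$\begin{aligned}
\sum_{t=0}^Lc_tz_j^t&=\alpha_j\Big(u_j^0+\sum_{t=1}^Lc_t\big(u_j^t+\sigma_tv_j^{t-1}\big)+rc_Lv_j^L\Big),\\
\sum_{t=0}^Lc_tw_j^t&=\beta_j\Big(u_j^0+\sum_{t=1}^Lc_t\big(u_j^t-\sigma_tv_j^{t-1}\big)-rc_Lv_j^L\Big).
\end{aligned} \tag{8}$$

Delete the terms $u_j^0$ and $\pm rc_Lv_j^L$ for all $j\in T$, and call the resulting pair $\tilde p(\sigma)$. Then

$$R\tilde p(\sigma)=f+O(r^L),$$

where $f$ lies in copy $0$, is independent of $\sigma$, and has norm $O(1)$.

Give the coordinate $(u_j^t\pm v_j^{t-1})/\sqrt2$ the sign $\pm\sigma_t$. Give the coordinates of block $j$ the sign $-1$ if $z_j=0$, and give all remaining coordinates the sign $+1$. By (8), $\tilde p(\sigma)$ fits this sign vector.

Let $p(\sigma)$ be the pair that fits the same signs and satisfies $Rp(\sigma)=f$. By (7),

$$\|p(\sigma)-\tilde p(\sigma)\|\le Cr^L,\qquad \|p(\sigma)\|\le C .$$

The coefficient of $\sigma_1\cdots\sigma_{k+1}$ in $\tilde p$ is $r^{k+1}$ times a copy of the configuration. Take $L=k+L_0$ with a sufficiently large constant $L_0$. The corresponding coefficient of $p$ then has norm at least a constant multiple of $r^k$. In particular $f\ne0$, and (3) proves (iii).

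*Proof of (iv).* Keep this construction and take $\sigma=e$. By (8) and the choice of bases, $\tilde p=\tilde p(e)$ is a complementary pair.

Assign a *level* to each coordinate. The coordinates $(u_j^t\pm v_j^{t-1})/\sqrt2$ have level $t$. Every other basis vector lies in one copy, and its level is the number of that copy.

We enlarge the lift so that the constant vectors form an invariant subspace. Add coordinates of level $\infty$ until each block has order $N$. Let $h_{j,1},h_{j,2},\dots$ be the columns of $U_j^T$, ordered by copies and padded with zeros. Apply the Gram–Schmidt process to

$$e/\sqrt N,\ h_{j,1},\ h_{j,2},\ \dots,$$

and complete the result to an orthonormal basis of $\mathbb R^N$. Use this basis as the columns of a new matrix $U_j^T$. The process changes each $h_{j,a}$ by $o(1)$ as $N\to\infty$.

Let $q$ be $f$ expressed through the modified vectors $h_{j,a}$. In the new lift, $R\tilde p=q+O(r^L)+o(1)$. So (6) gives

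$$\|p^*-\tilde p\|\le Cr^L+o(1),\qquad\|p^*\|\le C. \tag{9}$$

For $t\le L$, let $\mathcal W_t$ be the space of vectors whose block $j$ is spanned by $e$ and the $h_{j,a}$ belonging to copies $0,\dots,t$. Gram–Schmidt does not change these spans. Hence $\mathcal W_t$ is invariant under the lifted matrices and their transposes.

Let $\mathcal C_t$ be the space of vectors that are constant, within each block, on the coordinates of level greater than $t$. By the definition of the levels,

$$\mathcal C_t\subset\mathcal W_t\subset\mathcal C_{t+1}.$$

A diagonal matrix with diagonal in $\mathcal C_t$ preserves $\mathcal W_t$. Indeed, it is a blockwise multiple of the identity plus a matrix supported on levels at most $t$.

Suppose that all listed vectors lie in $\mathcal C_t$. Then so do all available vectors, and their products with the lifted matrices lie in $\mathcal W_t$. The operator of any permitted linear system maps $\mathcal W_t\times\mathcal W_t$ to itself and is nonsingular, so the solution lies there too. Thus one step leads from $\mathcal C_t$ to $\mathcal C_{t+1}$.

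Since $q\in\mathcal W_0\subset\mathcal C_1$, the output of $k$ steps lies in $\mathcal C_{k+1}\times\mathcal C_{k+1}$. But for $j\in T$, the $z$-part of $\tilde p$ has the entries $\sqrt2\,\alpha_jr^{k+2}$ and $0$ on two coordinates of level $k+2$. The output is therefore at distance at least $\alpha_jr^{k+2}$ from $\tilde p$. Taking $L_0$ and then $N$ large, we obtain (iv) from (9). □

**Corollary 4.3.** *Let $\varphi<\pi/2$. Suppose that every lift admits an instance of Method 3.2 with $E_k\le C(\nu)r_0^k$ for all $k$, where $\nu$ is the order of the lift and $\log C(\nu)=o(\nu)$. Then $r_0\ge\tan(\varphi/2)$. Moreover,*

$$\inf_{\Omega,D}\|Z_\Omega\|_D=\tan(\varphi/2).$$

*Proof.* Take $k$-th roots in Theorem 4.2(iii). The infimum is at most $\tan(\varphi/2)$ by (ii). A smaller value would contradict the first assertion. □

**Remark 4.4.** For fixed $\tau$, conditions (5) and the positivity of $\sum_j(2\gamma_jz_jw_j-\xi_jz_j^2-\eta_jw_j^2)$ on the kernel of $R$ form a semidefinite feasibility problem. Bisection on $\tau$ yields $\varphi$, when $\varphi<\pi/2$, and a parameter matrix whose factor is arbitrarily close to optimal.

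### 4.2. A and B are positive definite matrices

Here the optimal factor is explicit, and a scalar parameter attains it.

**Theorem 4.5.** *(i) Let $A,B$ be positive definite, not necessarily symmetric, and let $\alpha,\beta>0$. Put*

$$a=\|(\alpha I+A)^{-1}(\alpha I-A)\|,\qquad b=\|(\beta I+B)^{-1}(\beta I-B)\|.$$

*Then $\Omega=(\alpha/\beta)I$ gives $\|Z_\Omega\|\le(a+b)/(1-ab)$.*

*(ii) For all $a,b\in[0,1)$ there is a symmetric positive definite pair of order 4 which has these values for $\alpha=\beta=1$, and whose angle is at least $2\arctan a+2\arctan b$.*

*Proof.* (i) Positive definiteness gives $a,b<1$. For $y\neq0$, let $x=Z_\Omega y$, $z=y+x$ and $w=y-x$. Then $g=Az/\alpha=Bw/\beta$ is nonzero, and

$$\|z-g\|\le a\|z+g\|,\qquad \|w-g\|\le b\|w+g\|.$$

For $u\ne0$, the function $F_u(t)=\sqrt2\,u\exp(-t\|u\|^2)$ is a unit vector of $L^2(0,\infty;\mathbb R^n)$. We have

$$\langle F_u,F_v\rangle=\frac{2u^Tv}{\|u\|^2+\|v\|^2},$$

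so the angle between $F_u$ and $F_v$ is $2\arctan(\|u-v\|/\|u+v\|)$. The triangle inequality for the angles between $F_z$, $F_g$ and $F_w$ gives

$$\arctan(\|x\|/\|y\|)\le\arctan a+\arctan b .$$

(ii) Choose unit vectors $z,g,w\in\mathbb R^2$ such that $z$ and $w$ lie on opposite sides of $g$, at angles $2\arctan a$ and $2\arctan b$. The vectors $g+z$ and $g-z$ are orthogonal, and their lengths have ratio $a$. So some $X$, equal to $a$ times a reflection, maps $g+z$ to $g-z$.

The matrix $A_0=(I-X)^{-1}(I+X)$ is symmetric, has eigenvalues $\big(\frac{1+a}{1-a}\big)^{\pm1}$, and maps $z$ to $g$. Construct $B_0$ in the same way, with $B_0w=g$.

Let $A$ and $B$ act on $2\times2$ matrices by left multiplication with $A_0$ and $B_0$. Use the orthonormal basis $O_j/\sqrt2$, where the $O_j$ are

$$\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&1\\\pm1&0\end{pmatrix}.$$

The two kernel elements $(ze_i^T,we_i^T)$, $i=1,2$, form the configuration $z_j=O_j^Tz/\sqrt2$, $w_j=O_j^Tw/\sqrt2$. Each $O_j$ is orthogonal, so every index has the angle $2\arctan a+2\arctan b$. □

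**Corollary 4.6.** *Consider symmetric positive definite pairs with condition numbers at most $\kappa_A$ and $\kappa_B$. Put $a=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1}$ and $b=\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}$.*

*If $a+b+ab<1$, Method 3.1 with a scalar parameter contracts by $r=(a+b)/(1-ab)$ on the whole class, and the lower bounds (iii) and (iv) of Theorem 4.2 hold within the class with this $r$. Otherwise the class contains a pair without the column W-property.*

*Proof.* In Theorem 4.5(i), let $\alpha$ and $\beta$ be the geometric means of the extreme eigenvalues of $A$ and $B$. For the other assertions, apply Theorem 4.2 to the pair of Theorem 4.5(ii). Its lifts remain in the class. □

For $b=0$, this shows that the factor in [2] is optimal among all splittings.

### 4.3. A and B are $H_+$-matrices

Let $A$ and $B$ have positive diagonals, and put

$$P=I-AD_A^{-1},\qquad Q=I-BD_B^{-1}.$$

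Lifts need not preserve the $H_+$ property, so the lower bounds require separate constructions.

Theorem 4.3 of [9] assumes $\Omega\ge D_AD_B^{-1}$ and $\rho\big(D_A^{-1}(|A-D_A|+|B-D_B|\Omega)\big)<1$. These assumptions imply $\rho(|P|+|Q|)<1$, and we treat that class first.

**Theorem 4.7.** *Let $0<\theta<1$ and $r=\theta/(1+\sqrt{1-\theta^2})$.*

*(i) If $\rho(|P|+|Q|)\le\theta$, then $\varphi(A,B)\le\arcsin\theta$. Hence for every $r'\in(r,1)$, Method 3.1 with a suitable $\Omega$ contracts by $r'$ in a weighted 2-norm.*

*(ii) Let $V$ be the cyclic shift of order $n\ge2+2(k+1)/\sqrt{1-\theta^2}$. On the pair $(I-\theta V,\,I)$, every instance of Method 3.2 has*

$$E_k\ge\frac{1-\theta^2}{4(k+1)}\,r^{k+1}.$$

*Proof.* (i) Take a $\psi$-admissible configuration with $\psi\le\pi/2$. Rescale $z_j$ by $a_{jj}$ and $w_j$ by $b_{jj}$, which preserves angles. Then $z_i-w_i=\sum_j(P_{ij}z_j-Q_{ij}w_j)$.

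Put $m_j=\max(\|z_j\|,\|w_j\|)$. Admissibility gives $\|z_j-w_j\|\ge m_j\sin\psi$, so $(|P|+|Q|)m\ge m\sin\psi$. Since $m\ge0$ is nonzero, $\sin\psi\le\theta$. Finally, $\tan(\frac12\arcsin\theta)=r$, and Theorem 4.2(ii) applies.

(ii) Number the indices from $0$, with $Ve_j=e_{j+1}$, and take $f=e_0$. Let $L=k+1+2h\le n-2$, with an integer $h\ge0$ to be chosen. Put $s_0=1$, $s_j=\sigma_j$ for $1\le j\le L$, and $s_j=-1$ otherwise.

The pair $p(s)$ has $\|p(s)\|^2\le1/(1-\theta^2)$. Its entry $z_L$ equals $\theta^L$ if $\sigma=e$, and vanishes otherwise.

We use the test function from [23],

$$g=\sigma_1\cdots\sigma_L\Big(\sum_{|I|\le h}\chi_I\Big)^2 .$$

It is orthogonal to all polynomials of degree at most $k$. With $M=\sum_{i\le h}\binom Li$, we have $\mathbb E|g|=M$ and $g(e)=M^2$. Testing (2) against $g$ and using $\theta/2=r/(1+r^2)$ gives

$$\frac{E_k}{\sqrt{1-\theta^2}}\ \ge\ \Big(\frac\theta2\Big)^L\binom Lh\ =\ r^{k+1}\binom Lh\frac{r^{2h}}{(1+r^2)^L}.$$

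The factor after $r^{k+1}$ is the probability that a random walk on $\mathbb Z$, stepping up with probability $1/(1+r^2)$, is at $k+1$ at time $L$.

The drift of this walk is $\sqrt{1-\theta^2}$, so the mean time to reach $k+1$ is $t_0=(k+1)/\sqrt{1-\theta^2}$. The walk reaches $k+1$ by time $2t_0$ with probability at least $1/2$. Hence for some $L\le2t_0$ the factor is at least $1/(4t_0)$. □

On the pair in (ii), the choice $\Omega=\sqrt{1-\theta^2}\,I$ gives $\|Z_\Omega\|=r$, so the bounds match in the Euclidean norm.

The factor in Theorem 4.7 is $1-\Theta(\sqrt{1-\theta})$. Such an acceleration is impossible when $A$ and $B$ are only assumed to be diagonally dominant separately, even if both are symmetric.

**Theorem 4.8.** *Let $0<\theta<1$, and consider pairs with $\|P\|_1,\|Q\|_1\le\theta$.*

*(i) The modulus-based Jacobi method with $\Omega=D_AD_B^{-1}$ contracts by $\theta$ in the norm $\|D_Ax\|_1$.*

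*(ii) For each $k$ the class contains a pair of M-matrices on which every instance of Method 3.2 has $E_k\ge\theta^{k+1}/3$.*

*(iii) For each $k$ the class contains a pair of symmetric M-matrices, with eigenvalues in $[1-\theta,4]$, on which every instance of Method 3.2 has $E_k\ge\theta^{5(k+1)}/8$.*

*The pairs in (ii) and (iii) have order $O(k+1/(1-\theta))$.*

*Proof.* (i) This is the usual argument under column dominance; compare [6]. In the variable $y=2D_Ax$ the iteration reads

$$y\mapsto P\max(y,0)+Q\min(y,0)+q .$$

The changes in $\max(y_j,0)$ and $\min(y_j,0)$ have absolute values that add up to the absolute change in $y_j$. This proves (i), and with it the column W-property.

For the remaining parts put $L=k+\lceil1/(1-\theta)\rceil$.

(ii) Use stages $t=0,\dots,L$ with two indices each. Let $P$ map each stage to the next by $\theta I$, and let $Q$ do so by $\theta\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Put $A=I-P$ and $B=I-Q$. Give both indices of stage $t$ the sign $\sigma_t$, and let $f$ be the first unit vector.

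In stage $t$, the vector $z-w$ has a single nonzero entry, equal to $\theta^t$. The difference of its two entries is $\theta^t\sigma_0\cdots\sigma_{t-1}$, and this linear functional of $p$ has norm 2. By (3),

$$E_k^2\ \ge\ \frac{1-\theta^2}4\sum_{t=k+1}^L\theta^{2t}\ \ge\ \frac{\theta^{2k+2}}9 .$$

(iii) Use indices $u_t^i,y_t^i,v_t^i$ for $0\le t\le L$ and $i=\pm$. We call $i$ the lane. Define two graphs on these indices:

- the graph of $A$ consists of the paths $u_t^i-y_t^i-v_t^i$;
- the graph of $B$ consists of the paths $v_t^i-u_{t+1}^i-y_t^{-i}$, for $t<L$.

Each matrix has the entry $-\theta$ on the edges of its graph. Its diagonal holds the vertex degrees, with 1 at isolated vertices. Both matrices have the stated properties.

Give every $u_t^i$ the sign $+1$, every $v_t^i$ the sign $-1$, and $y_t^i$ the sign $\sigma_t$. Let $f$ be the unit vector at $u_0^+$.

Call $(Az)_{u_t^i}$ the inflow of lane $i$ at stage $t$. For $t\ge1$, the equation at $u_t^i$ says that it equals $-\theta(w_{v_{t-1}^i}+w_{y_{t-1}^{-i}})$. For a lane with inflow $g$, the equations within the stage give the following.

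- If $\sigma_t=1$, then $z_u=2g/(2-\theta^2)$, $z_y=\theta z_u/2$ and $w_v=-\theta z_y$. The same lane of the next stage receives $\tau_+g$, where $\tau_+=\theta^3/(2-\theta^2)$.
- If $\sigma_t=-1$, then $z_u=g$, $w_y=-\theta g$ and $w_v=0$. The other lane of the next stage receives $\tau_-g$, where $\tau_-=\theta^2$.

We have $\theta^5\le\tau_\pm\le\theta^2$, and each stage contributes at most $6g^2$ to $\|p\|^2$. Hence $\|p\|^2\le6/(1-\theta^4)$.

The difference of the two inflows at stage $t$ is a functional of $p$ of norm at most 2. It equals $\prod_{l<t}\sigma_l\tau_{\sigma_l}$, whose coefficient of $\sigma_0\cdots\sigma_{t-1}$ is $\big((\tau_++\tau_-)/2\big)^t\ge\theta^{5t}$. Using (3) and $(1-\theta^4)/(1-\theta^{10})\ge2/5$, we obtain

$$E_k^2\ \ge\ \frac{1-\theta^4}{24}\sum_{t=k+1}^L\theta^{10t}\ \ge\ \frac{\theta^{10(k+1)}}{64}.\qquad\square$$

With $\kappa=4/(1-\theta)$ large, part (iii) shows that order $\kappa\log(1/\varepsilon)$ steps can be necessary to reach $E_k\le\varepsilon<1/16$. By Corollary 4.6, the corresponding count for $B=I$ is governed by $\sqrt\kappa$.

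## 5. A test problem

Lemma 3.4 also applies directly to matrices arising from discretization. In Example 5.1 of [9], with $\mu=0$ and $\nu=4$,

$$A=4I-W,\qquad B=8I-W_h .$$

Here $W$ is the adjacency matrix of the $m\times m$ grid, and $W_h$ keeps only the horizontal edges. For the right-hand side used there, the two-step SOR method takes 17 or 18 iterations for all tested $m$. No splitting has this mesh independence for all data.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all large $m$, every instance of Method 3.2 on this pair has $E_k\ge\varepsilon_0$ whenever $k\le cm/\sqrt{\log m}$. Method 3.1 with a scalar parameter contracts by $1-c/m$.*

*Proof.* The matrices commute, and the spectrum of the symmetric matrix $B^{-1}A$ lies in $[c'/m^2,2]$ for some $c'>0$. Taking $\Omega=I/m$ proves the last assertion.

We have $P=W/4$ and $0\le Q\le P/2$. Let $v$ be the unit Perron vector of $P$, with eigenvalue $\lambda=\cos\frac\pi{m+1}$, and take $f=v$. Let $J_s$ have the columns of $P$ where $s_j=1$, and those of $Q$ elsewhere. For $p(s)=(z,w)$,

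$$0\le4z-8w=(I-J_s)^{-1}v\le v/(1-\lambda).$$

Put $g(s)=(1-\lambda)v^T(I-J_s)^{-1}v$. Then $0\le g\le1$ and $g(e)=1$. By (2), some polynomial $\pi_0$ of degree at most $k$ satisfies $|g-\pi_0|\le3E_k$.

Expand $g(e)$ over walks $j_0,\dots,j_t$ in the grid, with weights $(1-\lambda)v_{j_0}v_{j_t}4^{-t}$. In the expansion of $g(s)$, a walk loses at least half its weight if it steps out of a site with $s_j=-1$.

Let $t_0=\lfloor m^2/256\rfloor$. The walks of length greater than $t_0$ with a given initial segment $j_0,\dots,j_{t_0}$ have total weight $\lambda v_{j_0}v_{j_{t_0}}4^{-t_0}$.

Start a simple random walk in the central square of side $m/4$. By Kolmogorov's inequality, it stays within distance $m/8$ of its start for $t_0$ steps with probability at least $3/4$. In that region the entries of $v$ are at least a constant multiple of $1/m$. By Lemma 2.4(ii), the walk visits at least $t_0/\log t_0$ sites with probability tending to one. So the walks that step out of at least $t_0/\log t_0$ distinct sites have total weight bounded below by a positive constant.

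Now let each $s_j$ equal $-1$ independently with probability $\eta$. For $\eta_0=(\log m)/m^2$, each of those walks meets a negative site with probability bounded below. Hence the mean of $g$ is at most $1-c_1$, for an absolute $c_1\in(0,1)$.

The mean $F(\eta)$ of $\pi_0$ is a polynomial in $\eta$ of degree at most $k$. If $E_k\le c_1/12$, then $|F|\le2$ on $[0,1]$ and $F(0)-F(\eta_0)\ge c_1/2$. Lemma 2.4(i) gives $4k^2\eta_0\ge c_1/2$, which proves the theorem. □

## 6. Conclusion

On each class in the table of Section 1, a stationary one-step method already has the optimal worst-case rate per step. Additional steps and other splittings can still help on a particular problem, and they can make each step cheaper.

Three limits of the results should be kept in mind.

- The lower bounds in Theorem 4.2 concern lifts of a pair, not the pair itself.
- The bounds in Theorems 4.7, 4.8 and 5.1 are proved for Method 3.2 only. They do not cover matrices chosen in response to $q$ or the iterates.
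- A sweep that updates the moduli one component at a time may count as up to $n$ steps of Method 3.2.
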